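# When Should Slow Users Join? Near-Optimal Admission Schedules for Federated Learning over Fog-Cloud Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common response to stragglers in federated learning is to put a time threshold on each round, so that only the fastest users take part. We ask how much a given sequence of thresholds can achieve when the local losses are smooth, strongly convex and arbitrarily dissimilar, but unrelated to the users' speeds. The answer is a combinatorial quantity, the *effective length* of the sequence. For condition number $\kappa$ and small $\epsilon$, accuracy $\epsilon$ requires effective length $\Omega(\sqrt\kappa\ln(1/\epsilon))$ in high dimension, for every randomized first-order algorithm. The same length suffices, up to a polylogarithmic factor for quadratic losses and a subpolynomial factor in general. For delays $t_1\le\dots\le t_J$, the optimal completion time is therefore $t_J+\max_k t_k\sqrt{\kappa/k}$, up to factors of the same kind. One oscillating schedule attains it for all delay profiles at once. A threshold that only rises gives no worst-case gain over waiting for everyone, and any bounded number of threshold values can lose a polynomial factor.

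## I. Introduction

In federated learning (FL), users train a common model by exchanging updates with a server [2]. Over a wireless network, some users answer much later than others. When the cause is distance or weak hardware, the same users are late in every round. Their data are part of the objective, so they cannot be dropped.

Nguyen *et al.* [1] address this in FedFog through *flexible user aggregation*. The cloud announces a time threshold, and the fog servers sum the gradients that arrive before it. The threshold is raised whenever progress stalls, until every user has joined. This is one of many possible threshold sequences. We determine what each such sequence can achieve, and which one is nearly the fastest.

### A. Related Works

**Stragglers in FL.** Reisizadeh *et al.* [3] also admit users from fastest to slowest. They obtain a logarithmic speedup when all data come from one distribution. For arbitrary data placed by an adversary, the optimal time bounds of [4], [5] charge the largest delay to every iteration. The work [6] examines which additional assumptions could improve such bounds. Zhang and Jaillet [7] update blocks of dual variables at different rates, with applications to non-smooth losses.

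**Preconditioning by a sample.** A random sample of $K$ losses can stand in for the rest between two full gradients [8]. About $1+\sqrt{\kappa/K}$ full gradients then suffice, up to logarithms. This was shown for quadratic losses by Hendrikx *et al.* [9]. For general smooth convex losses it is due to Jin *et al.* [10], who reuse one sample by perturbing accurate subproblem solutions. These are the closest upper bounds to ours. They use two participation levels: the sample and everyone.

**Lower bounds.** Arjevani and Shamir [11] split a chain-like quadratic between two machines. Lee *et al.* [12] treat randomly partitioned data. Novoselov *et al.* [13] use a chain with randomly owned edges to study sample reuse under interpolation.

### B. Research Gap and Main Contributions

The two-level methods save full rounds, but solving the sampled problem takes rounds of its own, each as slow as the slowest sampled user. The lower bounds above count rounds without regard to their order, and order is the point of the strategy in [1]. Our contributions are as follows.

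- We define the effective length of a schedule and show that it governs the attainable accuracy for **every** schedule (Theorem 3).
- We give two algorithms whose schedules do not depend on the values of the delays (Theorem 1). Simultaneously for all $k$, the $k$-th fastest user joins about $1+\sqrt{\kappa/k}$ rounds. A single run thus attains the whole trade-off curve of [9], [10], up to the factors stated above.
- We prove an order-sensitive lower bound (Theorem 2). It holds for quadratic losses, randomized algorithms, local computation and adaptively chosen thresholds.
- We deduce the near-optimal completion time for every delay profile. It can be smaller than that of every two-level schedule by a factor of nearly $J^{1/4}$, and smaller than that of every rising schedule by nearly $J^{1/2}$.

*Paper Organization and Notation:* Section II gives the model, Section III the algorithms, and Section IV the lower bound and its consequences. Section V works out two examples, and Section VI concludes. Longer proofs are in the appendices. Norms are Euclidean, and $\preceq$ is the semidefinite order. The letter $C$ and the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

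## II. Preliminaries and Definitions

### A. Fog-Cloud Model

There are $J\ge2$ users, numbered so that their per-round delays satisfy $0<t_1\le\dots\le t_J$. As in [1], backhaul delay is neglected, so we omit the fog index.

A time threshold admits a prefix of the users. A *schedule* is thus a sequence $\mathbf k=(k_1,\dots,k_G)$ with entries in $\{1,\dots,J\}$. Round $g$ admits users $1,\dots,k_g$ and lasts $t_{k_g}$. It is *full* if $k_g=J$. The completion time is $\sum_g t_{k_g}$.

### B. Federated Learning Model

The goal is to minimize $F(w)=\frac1J\sum_{j=1}^J f_j(w)$ over $w\in\mathbb R^q$. We write $w^*$ for the minimizer and $F^*=F(w^*)$.

**Assumption 1.** Each $f_j$ is $\lambda$-strongly convex and $\mu$-smooth, with $\kappa=\mu/\lambda\ge2$.

**Assumption 2.** The losses $f_1,\dots,f_J$ are assigned to the users by a uniformly random permutation, drawn once.

**Remark 1.** Assumption 2 says that speed is unrelated to data. It does not make the losses similar. For example, each user may hold a single class, as in the experiments of [1]. Some such assumption is needed, since otherwise the hard instance of [11] could be placed entirely on the slower half of the users.

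**Definition 1.** In each round, an *algorithm* lets every admitted user read the history of earlier rounds and a shared random seed. The user makes adaptive value-and-gradient queries to its own loss. At the end of the round, all queries and answers are added to the history. The thresholds and the output $\hat w$ may depend on the history and the seed. The algorithm is *$\epsilon$-accurate* on a class of losses if, for every instance in the class,
$$\mathbb E\{F(\hat w)\}-F^*\le\epsilon\,(F(0)-F^*).$$
The expectation is over the seed and the assignment.

Throughout, $\epsilon\le1/2$, and
$$\ell=\ln(1/\epsilon),\qquad \Lambda=\ln(qJ\kappa/\epsilon).$$

### C. Effective Length of a Schedule

**Definition 2.** A *request sequence* is a finite, possibly empty, sequence $\mathbf r=(r_1,\dots,r_n)$ with entries in $\{1,\dots,J\}$. A schedule $\mathbf k$ *serves* $\mathbf r$ if there are rounds $g_0<g_1<\dots<g_n$ with $k_{g_0}=J$ and $k_{g_s}\ge r_s$ for $s=1,\dots,n$. The *price* of $\mathbf r$ is
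$$p(\mathbf r)=\sum_{s=1}^n p(r_s),\qquad p(r)=\sqrt\kappa\,\ln\bigl(1+\sqrt{r/\kappa}\bigr).$$
The *effective length* of $\mathbf k$ is
$$D(\mathbf k)=\min\{p(\mathbf r):\ \mathbf k\text{ does not serve }\mathbf r\}.$$

We will use the elementary bounds
$$(\ln2)\sqrt{\min\{r,\kappa\}}\le p(r)\le\sqrt r. \tag{1}$$
A request for $r\le\kappa$ users thus costs about $\sqrt r$. A schedule of $G$ full rounds has $D=G\,p(1)=\Theta(G)$, so $D$ is measured in equivalent full rounds.

## III. Proposed Federated Learning Algorithm Design

### A. Proposed Algorithms

In both algorithms, an admitted user makes at most one query per round. The cloud needs only a weighted sum of the answers, which the fog servers can form.

**Quadratic losses.** Let $H^{(k)}$ be the average Hessian of the $k$ fastest users, and let $H=H^{(J)}$. After a first full round at $0$, each user knows its gradient there. A product $H^{(k)}v$ is then an average of gradient differences, and it takes one round with $k$ users.

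Set $m=\lceil\log_4\kappa\rceil$, $\delta=1/(4m)$ and $\omega=(1+\delta)/(1-\delta)$. For $0\le i<m$, let
$$n_i=\min\bigl\{J,\ \lceil 96\,m^2\,4^i\ln(4qm/\epsilon)\rceil\bigr\},$$
and let $n_m=J$. Put $A_i=H^{(n_i)}+\mu4^{-i}\mathbf I$. Starting from $B_0=\mathbf I/(2\mu)$ and $u_0=1/2$, define
$$B_{i+1}=\frac{4}{\omega(1+u_i)^2}\,B_i\bigl((1+u_i)\mathbf I-A_iB_i\bigr),\qquad u_{i+1}=\frac{u_i}{\omega^2(1+u_i)^2}. \tag{2}$$

These matrices are never formed. Applying $B_{i+1}$ to a vector takes two applications of $B_i$, with one product by $A_i$ between them. The rounds therefore follow the pattern
$$n_0,\ n_1,\ n_0,\ n_2,\ n_0,\ n_1,\ n_0,\ n_3,\ \dots$$

> **Algorithm 1 (quadratic losses).**
> 1. Obtain $F(0)$ and $\nabla F(0)$ in a full round.
> 2. From $0$, run $\lceil2\sqrt m\ln(8/\epsilon)\rceil$ steps of Chebyshev iteration with preconditioner $B_m$ and spectral interval $[1/(40m),1]$. Each step applies $B_m$ once and ends with a full round at the new iterate.
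> 3. Return whichever of $0$ and the last iterate has the smaller loss.

Recursion (2) is the multilevel W-cycle of Axelsson and Vassilevski [14]. Nested uniform samples were used for matrix approximation in [15]. We run the cycle at its critical ratio: two inner calls for each fourfold decrease of the regularization. At this ratio, the losses in conditioning from different levels add instead of multiplying.

**General losses.** Here we nest the sample-reuse method of [10]. That method combines accelerated proximal steps [16], [17] with variance reduction [18]. We use the batch subproblem of [8], and randomly shifted rounding as in [19]. Set
$$M=\Bigl\lceil\sqrt{\ln\kappa/\ln\Lambda}\,\Bigr\rceil,\qquad b=\max\{2,\kappa^{1/(2M)}\},\qquad \chi_i=1+b^{2i},\qquad N_i=\lceil36\chi_i\rceil,$$
$$\epsilon'=\min\Bigl\{\epsilon,\frac1{8\chi_M^2}\Bigr\},\qquad I=\Bigl\lceil b\ln\frac{32}{\epsilon'}\Bigr\rceil,\qquad S=\Bigl\lceil2\log_2\bigl(48\,qI^2(\chi_M/\epsilon')^{3/2}\bigr)\Bigr\rceil .$$

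A *level-$i$ list* is a list $h_1,\dots,h_n$ of $\lambda'$-strongly convex, $\mu'$-smooth functions with $\mu'=\chi_i\lambda'$. We write $h$ for their average, and $h_{\mathcal B}$ for the average over a batch $\mathcal B$, counted with multiplicity.

> **Algorithm 2 (general losses).** Call $\mathsf{Solve}_M$ from the point $0$ on the users' losses, listed by increasing delay.
>
> $\mathsf{Solve}_0$ takes $\lceil\log_2(1/\epsilon')\rceil$ gradient steps on $h$ with step size $1/\mu'$.
>
> For $i\ge1$, $\mathsf{Solve}_i(h_1,\dots,h_n;y_0)$ does the following.
> 1. Obtain $h(y_0)$ and $\nabla h(y_0)$. Return $y_0$ if the gradient vanishes. Otherwise set $y_{-1}=y_0$ and $\eta=\sqrt{\epsilon'}\,\|\nabla h(y_0)\|/(6I\mu'\sqrt q)$.
> 2. Draw $SN_{i-1}$ indices. If $c$ distinct indices have appeared so far, the next is $\min\{\xi,c+1\}$, with $\xi$ uniform on $\{1,\dots,n\}$. Deal the indices cyclically into batches $\mathcal B_1,\dots,\mathcal B_S$.
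> 3. For $t=1,\dots,I$:
>    - Set $v=y_{t-1}+\frac{b-1}{b+1}(y_{t-1}-y_{t-2})$, $\ \varphi_j=h_j+\frac{(b^2-1)\lambda'}2\|\cdot-v\|^2$, and $w=y_{t-1}$.
>    - For $s=1,\dots,S$, obtain $a=\nabla h(w)-\nabla h_{\mathcal B_s}(w)$ and replace $w$ by $\mathsf{Solve}_{i-1}\bigl((\varphi_j+\langle a,\cdot\rangle)_{j\in\mathcal B_s};w\bigr)$.
>    - Set $y_t=\eta\lfloor w/\eta+\xi_t\rfloor$ coordinatewise, with $\xi_t$ uniform on $[0,1)^q$.
> 4. Obtain $h(y_I)$ and return the better of $y_0$ and $y_I$.

Each $\varphi_j$ is $b^2\lambda'$-strongly convex and $\chi_{i-1}b^2\lambda'$-smooth, so the recursive calls receive level-$(i-1)$ lists. Every function in the recursion is a user's loss plus a quadratic known to the cloud.

### B. Convergence Analysis

The following lemmas are proved in Appendix A. The first controls the W-cycle. The other two are versions of standard facts, included to fix the constants.

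**Lemma 1.** For quadratic losses, with probability at least $1-\epsilon/2$,
$$\frac1{40m}H^{-1}\preceq B_m\preceq H^{-1}.$$

**Lemma 2.** Let $\varphi$ be the average of $\bar\lambda$-strongly convex, $\chi\bar\lambda$-smooth functions $\varphi_j$, and put $\mathrm{gap}(w)=\varphi(w)-\min\varphi$. Fix $\tilde w$. Let $\mathcal B$ consist of at least $36\chi$ independent uniform indices, and let $w_{\mathcal B}$ minimize $\varphi_{\mathcal B}(w)+\langle\nabla\varphi(\tilde w)-\nabla\varphi_{\mathcal B}(\tilde w),w\rangle$. Then
$$\mathbb E\{\mathrm{gap}(w_{\mathcal B})\}\le\mathrm{gap}(\tilde w)/8.$$

**Lemma 3.** Let $h$ be differentiable and $\lambda'$-strongly convex, with minimizer $y^*$. Define
$$V(y^-,y)=h(y)-h(y^*)+\frac{\lambda'}2\|y+(b-1)(y-y^-)-y^*\|^2 .$$
If $y^+$ minimizes $h+\frac{(b^2-1)\lambda'}2\|\cdot-v\|^2$, where $v=y+\frac{b-1}{b+1}(y-y^-)$, then $V(y,y^+)\le(1-1/b)\,V(y^-,y)$.

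**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 is $\epsilon$-accurate on quadratic losses, and Algorithm 2 is $\epsilon$-accurate on all losses. Each uses a full round followed by a fixed request sequence of price at most $\Gamma\sqrt\kappa\,\ell$, where
$$\Gamma=C\Lambda^3\ \text{ for Algorithm 1},\qquad \Gamma=\Lambda^{C}\exp\bigl(C\sqrt{\ln\kappa\,\ln\Lambda}\bigr)\ \text{ for Algorithm 2}.$$

*Proof.* See Appendix B. ∎

For every fixed $\gamma>0$, the second value of $\Gamma$ is at most $\kappa^\gamma$ times a power of $\Lambda$.

## IV. Network-Aware Optimization of the Schedule

### A. A Lower Bound for Every Schedule

**Theorem 2.** Let $\mathbf r=(r_1,\dots,r_n)$ be a request sequence, and let $\theta\in(0,1]$. Consider an algorithm that makes at most $Q\ge1$ queries in total and whose schedule never serves $\mathbf r$. If $q\ge10(2n+1)^3Q$, there are quadratic losses satisfying Assumption 1 for which, under Assumption 2,
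$$\frac{\mathbb E\{F(\hat w)\}-F^*}{F(0)-F^*}\ \ge\ \frac1{4J^{1+\theta}}\exp\Bigl(-\frac{42\,p(\mathbf r)}{\sqrt{\theta\kappa}}\Bigr).$$

*Proof.* See Appendix C. ∎

The hard instance is a chain with one gate per request. The gate for request $r$ is held by about a $1/r$ fraction of the users, so the $r-1$ fastest may all lack it. Such a gate is weak, and the minimizer decays across it. With suitable weights, the decay is only $e^{-O(p(r)/\sqrt\kappa)}$, even when neighbouring gates differ greatly in strength.

### B. Which Schedules Suffice

For the remaining results we assume
$$\epsilon\le(2J)^{-3},\qquad 1\le Q\le \frac{q}{10\,\kappa^{3/2}\ell^3}. \tag{3}$$
Some limit on $Q$ is unavoidable, since otherwise users could upload entire Hessians. Our algorithms make $O(J\Gamma\sqrt\kappa\,\ell)$ queries, so they meet this limit once $q\ge(J\kappa\ell)^C$.

**Theorem 3.** Let Assumptions 1 and 2 and condition (3) hold.

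1. If an algorithm is $\epsilon$-accurate on quadratic losses and its schedule never serves $\mathbf r$, then $p(\mathbf r)\ge\sqrt\kappa\,\ell/126$. In particular, a fixed schedule $\mathbf k$ supports an $\epsilon$-accurate algorithm only if
$$D(\mathbf k)\ge\sqrt\kappa\,\ell/126 .$$
2. Conversely, $\mathbf k$ supports an $\epsilon$-accurate algorithm whenever
$$D(\mathbf k)>\Gamma\sqrt\kappa\,\ell .$$

*Proof.* Suppose $p(\mathbf r)<\sqrt\kappa\,\ell/126$. By (1), the length $n$ of $\mathbf r$ satisfies $2n+1\le\sqrt\kappa\,\ell$, so Theorem 2 applies. With $\theta=1$, it gives relative error greater than $\epsilon^{1/3}/(2J)^2\ge\epsilon$. This proves the first part.

In the second part, $\mathbf k$ serves the request sequence of Theorem 1. Run that algorithm in the serving rounds, and ignore all other rounds and users. ∎

**Remark 2.** The choice $\theta=1/\log_2J$ covers coarser accuracy. It shows that $D(\mathbf k)=\Omega(\sqrt{\kappa/\log J})$ is already necessary when $\epsilon\le1/(16J)$.

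### C. Optimal Completion Time

**Corollary 1.** Let $T^*$ be the least worst-case completion time of an $\epsilon$-accurate algorithm, with adaptive thresholds allowed. Define
$$T_\circ=t_J+\max_{1\le k\le J}\,t_k\sqrt{\kappa/k}.$$
Under the conditions of Theorem 3,
$$T^*\ \ge\ \max\Bigl\{t_J,\ \frac{\ell}{126}\max_k t_k\sqrt{\kappa/k}\Bigr\}=\Omega(T_\circ).$$
The algorithms of Section III finish in time $O(\Gamma\ell\,T_\circ)$ for every delay profile.

*Proof.* Let $T$ bound the completion time of an $\epsilon$-accurate algorithm. The empty sequence has price $0$, so some run contains a full round, and $T\ge t_J$. A sequence of $n=\lfloor T/t_k\rfloor$ requests of size $k$ is never served, because serving it takes time at least $(n+1)t_k>T$. Theorem 3 and (1) give $n\sqrt k\ge\sqrt\kappa\,\ell/126$.

For the upper bound, (1) gives
$$t_r\le T_\circ\min\{1,\sqrt{r/\kappa}\}\le\frac{T_\circ\,p(r)}{\sqrt\kappa\,\ln2}.$$
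Sum this over the requests of Theorem 1 and add the first full round. ∎

### D. The Threshold Must Come Down

**Corollary 2.** Let the conditions of Theorem 3 hold.

1. An $\epsilon$-accurate algorithm whose threshold never decreases has worst-case completion time at least $t_J\sqrt\kappa\,\ell/126$.
2. Suppose a fixed schedule supports an $\epsilon$-accurate algorithm. If it admits user $k$ in $R_k$ rounds, forming $P_k$ maximal blocks of consecutive rounds, then
$$R_k+P_k\sqrt k\ \ge\ \sqrt\kappa\,\ell/126 .$$

*Proof.* In the first part, every round after the first full one is also full. With time bound $T$, a sequence of $\lfloor T/t_J\rfloor$ requests of size $1$ is therefore never served. Apply Theorem 3.

For the second part, go through the rounds that follow the first full round and admit user $k$. For each, request $k$ if it starts a block, and request $1$ otherwise. End with one more request of size $k$. Serving each request as early as possible uses exactly these rounds and leaves the last request unserved. The price is at most $R_k+P_k\sqrt k$. ∎

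Accelerated gradient descent with full rounds takes time $O(t_J\sqrt\kappa\,\ell)$. A rising threshold therefore gains at most a constant factor in the worst case, whatever rule triggers the increases. This does not contradict the gains reported in [1], [3], which concern particular or statistically similar data.

By the second part, a few decreases do not help either. To save more than a constant factor on the rounds of user $k$, a schedule must drop and readmit that user $\Omega(\ell\sqrt{\kappa/k})$ times.

## V. Illustrative Examples

**Delays $t_j=\sqrt j$, with $J\le\kappa$.** Here $T_\circ\le2\sqrt\kappa$.

Suppose the schedule may use only $\nu$ prescribed sizes $K_1<\dots<K_\nu=J$, and put $K_0=0$. Round each delay up to the next permitted threshold and apply Corollary 1. The completion time is at least
$$\frac\ell{126}\max_i\sqrt{\frac{\kappa K_i}{K_{i-1}+1}} .$$
The ratios $K_i/\max\{K_{i-1},1\}$ have product $J$, so $K_i/(K_{i-1}+1)\ge J^{1/\nu}/2$ for some $i$. This gives the following comparison.

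| Schedule | Completion time divided by $\sqrt\kappa\,\ell$ |
|---|---|
| Full rounds only, or a rising threshold as in [1], [3] | $\Omega(J^{1/2})$ |
| Two sizes, as in [9], [10] | $\Omega(J^{1/4})$ |
| $\nu$ sizes | $\Omega(J^{1/(2\nu)})$ |
| Section III | $O(\Gamma)$ |

**Costs $t_j=j$.** Completion time now counts uploads, a proxy for the users' energy. Here $T_\circ=J+\sqrt{J\kappa}$. Up to logarithms, this is the optimal gradient complexity of finite-sum methods that may call any user at any time [20]. Restricting participation to prefixes of one fixed order thus costs little in total work.

## VI. Conclusion

When speed is unrelated to data, the value of a threshold schedule is measured by the cheapest request sequence it fails to serve. This identifies the optimal completion time for every delay profile, up to the factor $\Gamma\ell$. It also shows that worst-case gains come from repeatedly lowering the threshold.

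The factor $\Gamma$ is polylogarithmic for quadratic losses. For general losses we proved only that it is subpolynomial, and we do not know whether it can be made polylogarithmic. Our model has exact gradients and a fixed order of delays, and the lower bound needs high dimension and accuracy finer than about $1/J$.

## Appendix A: Proof of Lemmas 1–3

### A. Proof of Lemma 1

We use the matrix Chernoff bound for sampling without replacement [21, Thm. 2.2], in the following form. Suppose a finite family of positive semidefinite $q\times q$ matrices has mean $\mathbf I$ and norms at most $B$. For $\delta\in(0,1)$, the average of $k$ of them, sampled without replacement, is within $\delta$ of $\mathbf I$ in operator norm, except with probability at most $2q\,e^{-k\delta^2/(3B)}$.

Put $\bar A_i=H+\mu4^{-i}\mathbf I$. Apply the bound to the matrices $\bar A_i^{-1/2}(\nabla^2f_j+\mu4^{-i}\mathbf I)\bar A_i^{-1/2}$, with $B=2\cdot4^i$. Levels with $n_i=J$ are exact. By a union bound, with probability at least $1-\epsilon/2$,
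$$(1-\delta)\bar A_i\preceq A_i\preceq(1+\delta)\bar A_i\qquad(0\le i\le m).$$
Since $\bar A_{i+1}\preceq\bar A_i\preceq4\bar A_{i+1}$, on this event
$$\frac1{4\omega}A_{i+1}^{-1}\preceq A_i^{-1}\preceq\omega A_{i+1}^{-1}. \tag{A.1}$$

We show by induction that $u_iA_i^{-1}\preceq B_i\preceq A_i^{-1}$. This holds for $i=0$ because $\mu\mathbf I\preceq A_0\preceq2\mu\mathbf I$. If it holds for $i$, then $X=A_i^{1/2}B_iA_i^{1/2}$ has spectrum in $[u_i,1]$. Hence
$$\omega A_i^{1/2}B_{i+1}A_i^{1/2}=\frac{4X\bigl((1+u_i)\mathbf I-X\bigr)}{(1+u_i)^2}$$
has spectrum in $[4u_i/(1+u_i)^2,\,1]$. Together with (A.1), this gives the claim for $i+1$.

Next,
$$\frac1{u_{i+1}}=\omega^2\Bigl(\frac1{u_i}+2+u_i\Bigr)\le\omega^2\Bigl(\frac1{u_i}+3\Bigr).$$
Since $\ln\omega\le2/(3m)$, we have $\omega^{2m}<4$. Thus $1/u_m\le4(2+3m)\le20m$. Finally, $\mu4^{-m}\le\lambda$ gives $H\preceq A_m\preceq2H$, and the lemma follows. ∎

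### B. Proof of Lemma 2

We use a leave-one-out stability argument [22]. Put
$$\psi_j=\varphi_j+\langle\nabla\varphi(\tilde w)-\nabla\varphi_j(\tilde w),\cdot\rangle .$$
These functions average to $\varphi$, and $w_{\mathcal B}$ minimizes $\sum_{j\in\mathcal B}\psi_j$.

Let $n=|\mathcal B|$. Draw one more independent index $j'$, and let $w'$ minimize $\sum_{j\in\mathcal B}\psi_j+\psi_{j'}$. This sum is $(n+1)\bar\lambda$-strongly convex, and its gradient at $w_{\mathcal B}$ is $\nabla\psi_{j'}(w_{\mathcal B})$. Therefore
$$\psi_{j'}(w_{\mathcal B})-\psi_{j'}(w')\le\|\nabla\psi_{j'}(w_{\mathcal B})\|\,\|w_{\mathcal B}-w'\|\le\frac{\|\nabla\psi_{j'}(w_{\mathcal B})\|^2}{(n+1)\bar\lambda}.$$

By independence, $\mathbb E\{\psi_{j'}(w_{\mathcal B})\}=\mathbb E\{\varphi(w_{\mathcal B})\}$. By symmetry among the $n+1$ indices, $\mathbb E\{\psi_{j'}(w')\}$ is the expected minimum of their average, which is at most $\min\varphi$.

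The variance bound of [18] states that, for every fixed $w$,
$$\mathbb E_{j'}\|\nabla\psi_{j'}(w)\|^2\le4\chi\bar\lambda\bigl(\mathrm{gap}(w)+\mathrm{gap}(\tilde w)\bigr).$$
Hence $\mathbb E\{\mathrm{gap}(w_{\mathcal B})\}\le\frac19\bigl(\mathbb E\{\mathrm{gap}(w_{\mathcal B})\}+\mathrm{gap}(\tilde w)\bigr)$. Rearranging proves the lemma. ∎

### C. Proof of Lemma 3

This is the Lyapunov argument for the implicit scheme of [23]. Let $z=y+(b-1)(y-y^-)$ and $z^+=y^++(b-1)(y^+-y)$. The optimality condition for $y^+$ is equivalent to
$$(b-1)(z^+-z)=y^+-z^+-\nabla h(y^+)/\lambda' .$$
Write $V$ and $V^+$ for the two values of the potential. By convexity,
$$(b-1)(V^+-V)\le\langle\nabla h(y^+),y^*-y^+\rangle+\lambda'\langle z^+-y^*,y^+-z^+\rangle .$$
The first term is at most $h(y^*)-h(y^+)-\frac{\lambda'}2\|y^+-y^*\|^2$. The second is at most $\frac{\lambda'}2\bigl(\|y^+-y^*\|^2-\|z^+-y^*\|^2\bigr)$. These two bounds sum to $-V^+$, so $bV^+\le(b-1)V$. ∎

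## Appendix B: Proof of Theorem 1

### A. Quadratic Losses

Chebyshev iteration with preconditioned spectrum in $[1/\chi,1]$ multiplies the $H$-norm of the error by at most $2e^{-2t/\sqrt\chi}$ in $t$ steps [24]. On the event of Lemma 1, the relative loss gap of Algorithm 1 is thus at most $\epsilon/2$. Off that event, Step 3 keeps it at most $1$. The algorithm is therefore $\epsilon$-accurate.

One application of $B_m$ makes $2^{m-1-i}$ requests of size $n_i$ for each $i<m$. Since $2^m\le2\sqrt\kappa$, its price is at most
$$\sum_{i<m}2^{m-1-i}\sqrt{n_i}=O\bigl(m^2\sqrt{\Lambda\kappa}\bigr).$$
A full round has price $p(J)\le\Lambda\sqrt\kappa$. There are $O(\sqrt m\,\ell)$ steps and $m=O(\Lambda)$, so the total price is $O(\Lambda^3\sqrt\kappa\,\ell)$.

### B. General Losses: Accuracy

We prove the following claim by induction on $i$.

*Given a fixed starting point and a fixed level-$i$ list in uniformly random order, $\mathsf{Solve}_i$ returns a point with expected gap at most $\epsilon'\Delta$, where $\Delta=h(y_0)-\min h$.*

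The case $i=M$ gives the required accuracy, because $\chi_M\ge\kappa$. For $i=0$ we have $\chi_0=2$, so each gradient step at least halves the gap. Let $i\ge1$. We will use that the square root of the gap of an $L$-smooth function is $\sqrt{L/2}$-Lipschitz.

*1) The batches are independent samples.* In Step 2, the indices used so far always form a prefix $1,\dots,c$. Condition on the earlier draws and on the members of the list at these positions. Each of those members is drawn next with probability $1/n$. Each other member is drawn with probability $\frac{n-c}n\cdot\frac1{n-c}=\frac1n$.

The drawn members are therefore independent and uniform. In particular, given its multiset of members, each batch is in uniformly random order.

*2) A reference trajectory.* Run Step 3 with the same shifts $\xi_t$, but replace the inner loop by the exact minimizer of $\varphi$. The resulting trajectory depends only on $h$, $y_0$ and the shifts, so it is independent of the batches.

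Write $V_t=V(y_{t-1},y_t)$ along it, so that $V_0\le2\Delta$. Rounding moves $y_t$ by at most $\eta\sqrt q$. Since $b^2\lambda'\le\mu'$, it increases $\sqrt{V_t}$ by at most $\eta\sqrt{\mu'q}$. Lemma 3 and $\|\nabla h(y_0)\|^2\le2\mu'\Delta$ then give
$$\sqrt{V_t}\le e^{-t/(2b)}\sqrt{2\Delta}+\tfrac14\sqrt{\epsilon'\Delta}\qquad(0\le t\le I).$$
Thus $V_t\le4\Delta$ throughout, and $V_I\le\epsilon'\Delta/4$.

*3) The inner loop at a reference state.* Start the actual inner loop of step $t$ from the reference pair $(y_{t-2},y_{t-1})$. Its $s$-th call starts at a point $\tilde w$ that is independent of $\mathcal B_s$. Use the notation of Lemma 2, with $\bar\lambda=b^2\lambda'$ and $\chi=\chi_{i-1}$.

The batch objective has gradient $\nabla\varphi(\tilde w)$ at $\tilde w$, so its initial gap is at most $\chi\,\mathrm{gap}(\tilde w)$. It depends on $\mathcal B_s$ only through the multiset of members. The induction hypothesis therefore applies, and the output $w$ satisfies
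$$\mathbb E\|w-w_{\mathcal B_s}\|^2\le2\epsilon'\chi\,\mathrm{gap}(\tilde w)/\bar\lambda .$$
Also, $\mathrm{gap}(w)\le2\,\mathrm{gap}(w_{\mathcal B_s})+\chi\bar\lambda\|w-w_{\mathcal B_s}\|^2$. Lemma 2 now yields, conditionally on $\tilde w$,
$$\mathbb E\{\mathrm{gap}(w)\}\le\bigl(\tfrac14+2\epsilon'\chi^2\bigr)\mathrm{gap}(\tilde w)\le\tfrac12\,\mathrm{gap}(\tilde w).$$

Let $y^+$ be the exact minimizer of $\varphi$. Both $y_{t-1}$ and $y^+$ have $h$-gap at most $4\Delta$, so
$$\|y_{t-1}-y^+\|^2\le32\Delta/\lambda'\le16\|\nabla h(y_0)\|^2/\lambda'^2 .$$
After $S$ calls, therefore,
$$\mathbb E\|w-y^+\|^2\le2^{-S}\,16\chi_i^3\,\|\nabla h(y_0)\|^2/\mu'^2. \tag{B.1}$$

*4) The two trajectories coincide.* Under a common fresh shift, $w$ and $y^+$ round to different points with probability at most $\|w-y^+\|_1/\eta\le\sqrt q\,\|w-y^+\|/\eta$.

The actual trajectory can leave the reference trajectory for the first time only through such an event at a reference state. By (B.1) and a union bound over $t$, this has probability at most
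$$24\,qI^2\chi_i^{3/2}\,2^{-S/2}/\sqrt{\epsilon'}\le\epsilon'/2 .$$
In that case, Step 4 keeps the gap at most $\Delta$. The expected gap is thus at most $\epsilon'\Delta/4+\epsilon'\Delta/2$, which completes the induction.

### C. General Losses: Price

The $k$-th index drawn in Step 2 is at most $k$. A request for the first $r$ members of a batch is therefore met by the first $\min\{Sr,n\}$ members of the parent list. We always make the latter request, and we pad early returns with idle rounds. The request sequence is then fixed in advance.

Let $\Pi_i$ be the sum of $\sqrt r$ over the requests of $\mathsf{Solve}_i$ on a list of length $N_i$. We have $I=O(b\Lambda)$, $S=O(\Lambda)$ and $\Pi_0=O(\Lambda)$. Moreover,
$$\Pi_i\le(IS+2)\sqrt{N_i}+IS^{3/2}\,\Pi_{i-1}=O(\Lambda^{5/2}b)\,(b^i+\Pi_{i-1}).$$
Hence $\Pi_i\le(C\Lambda^{5/2}b)^{i+1}$.

At the top level the list has length $J$, and $\sqrt{N_M}$ is replaced by $p(J)\le\Lambda b^M$. The same bound survives. The total price is thus at most
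$$(C\Lambda^{5/2}b)^{M+1}\le(2C\Lambda^{5/2})^{M+1}\,\kappa^{1/(2M)}\sqrt\kappa .$$
The choice of $M$ gives the stated value of $\Gamma$. ∎

## Appendix C: Proof of Theorem 2

### A. The Instance

Put $N=2n$ and $d=10(N+1)^2Q$. Split $w$ into blocks $w_0,\dots,w_N\in\mathbb R^d$. Any remaining coordinates appear only in the regularizer. Define sets of loss indices by
$$O_0=\{1\},\qquad O_{2s-1}=\{\lceil J/2\rceil+1,\dots,J\},\qquad O_{2s}=\{1,\dots,\lceil\theta J/(2r_s)\rceil\}\quad(1\le s\le n).$$
Consecutive sets are disjoint. Their densities $\nu_s=|O_s|/J$ satisfy $\nu_{2s-1}\ge1/3$ and $\nu_{2s}\ge\theta/(2r_s)$.

For $1\le s\le N$, define $\sigma_s>0$ by
$$\sigma_s(1+\sigma_s)=\gamma_s:=\kappa\nu_s/4 .$$
Put $\sigma_0=\infty$ and $\sigma_{N+1}=0$. Let $\zeta_s=\min\{\sigma_s,\sigma_{s+1}\}$ for $0\le s\le N$, and for $1\le s\le N$ set
$$\alpha_s=\sqrt{\zeta_{s-1}(1+\sigma_s)},\qquad \beta_s=\sqrt{(1+\zeta_s)\sigma_s}.$$

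Let $U_0,\dots,U_N$ be independent Haar-distributed orthogonal $d\times d$ matrices. Fix a unit vector $v_{-1}$, and put $v_s=U_sv_{s-1}$. The losses are
$$f_j(w)=\frac\lambda2\|w\|^2-\mathbf 1_{\{j=1\}}\,J\lambda(1+\zeta_0)\langle v_0,w_0\rangle+\sum_{s\ge1:\,j\in O_s}\frac{\lambda}{2\nu_s}\|\alpha_sU_sw_{s-1}-\beta_sw_s\|^2 .$$

Within one loss, the terms of the sum involve disjoint blocks. Since $\alpha_s^2,\beta_s^2\le\gamma_s$, each term has Hessian norm at most $2\lambda\gamma_s/\nu_s=\mu/2$. As $\kappa\ge2$, Assumption 1 holds.

### B. The Minimizer

Set $x_0=1$ and
$$x_s=x_{s-1}\sqrt{\frac{\zeta_{s-1}\sigma_s}{(1+\zeta_s)(1+\sigma_s)}} .$$
Then $e_s:=\alpha_sx_{s-1}-\beta_sx_s$ equals $x_{s-1}\sqrt{\zeta_{s-1}/(1+\sigma_s)}$. Hence
$$\alpha_se_s=\zeta_{s-1}x_{s-1},\qquad \beta_se_s=(1+\zeta_s)x_s .$$

Consider the point with blocks $x_sv_s$. Block $s\ge1$ of $\nabla F/\lambda$ there equals $\bigl(x_s-(1+\zeta_s)x_s+\zeta_sx_s\bigr)v_s=0$; for $s=N$ this uses $\zeta_N=0$. Block $0$ equals $\bigl(1+\zeta_0-(1+\zeta_0)\bigr)v_0=0$. So this point is $w^*$, and
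$$F(0)-F^*=\lambda(1+\zeta_0)/2 .$$

Put $\tau_s=\sigma_s/(1+\sigma_s)$ for $1\le s\le N$, and $\tau_0=1$. For $s<N$ we have $\zeta_s/(1+\zeta_s)=\min\{\tau_s,\tau_{s+1}\}\ge\tau_s\tau_{s+1}$. Therefore
$$\frac{x_N^2}{1+\zeta_0}=\prod_{s=1}^N\tau_s\prod_{s=0}^{N-1}\frac{\zeta_s}{1+\zeta_s}\ \ge\ \prod_{s=1}^N\tau_s^3 .$$

Since $\sigma_s\le\sqrt{\gamma_s}$, we have $1/\tau_s=1+(1+\sigma_s)/\gamma_s\le(1+\gamma_s^{-1/2})^2$. Both $\gamma_{2s-1}$ and $\gamma_{2s}$ are at least $\theta\kappa/(12r_s)$. Using $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$, we obtain
$$\frac{x_N^2}{1+\zeta_0}\ \ge\ \prod_{s=1}^n\Bigl(1+\sqrt{\frac{12r_s}{\theta\kappa}}\Bigr)^{-12}\ \ge\ \exp\Bigl(-\frac{42\,p(\mathbf r)}{\sqrt{\theta\kappa}}\Bigr). \tag{C.1}$$

### C. An Unfavorable Assignment

Let $\mathcal A$ be the event that $f_1$ goes to user $J$ and that, for $1\le i<\lceil J/2\rceil$, the loss $f_{i+1}$ goes to a user of index at least $\theta J/(2i)$. If $i+1\in O_{2s}$, then $r_s<\theta J/(2i)$. So on $\mathcal A$, every holder of a loss in $O_{2s}$ has index at least $r_s$.

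Place the losses one at a time. When $f_{i+1}$ is placed, more than $J/2$ users are free, and fewer than $\theta J/(2i)$ are forbidden. The failure probability is thus at most $\theta/i$. For $i=1$ it is also at most $1/2$, since at most $(J-1)/2$ of the $J-1$ free users are forbidden. As $1-\theta/i\ge(1-1/i)^\theta$,
$$\mathbb P(\mathcal A)\ \ge\ \frac1{2J}\prod_{i=2}^J\Bigl(1-\frac1i\Bigr)^\theta=\frac1{2J^{1+\theta}}. \tag{C.2}$$

### D. The Last Block Stays Hidden

Fix the seed and an assignment in $\mathcal A$. Put $g_{-1}=0$. Let $g_s$ be the first round after $g_{s-1}$ that admits a holder of a loss in $O_s$, and let $g_s=\infty$ if there is none. If $g_N$ were finite, the rounds $g_0,g_2,\dots,g_N$ would serve $\mathbf r$. Hence $g_N=\infty$.

For $s\ge1$, a query at $w$ to a loss in $O_s$ depends on $U_s$ only through $U_sw_{s-1}$ and $U_s^{\top}w_s$. A query to $f_1$ depends on $U_0$ only through $v_0$. For the analysis, we add these vectors to the history.

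For $1\le s\le N$, let $\mathcal K_s$ be the span of the vectors $w_{s-1}$ and $U_s^\top w_s$, over all queries to losses in $O_s$ before round $g_s$. Then $\dim\mathcal K_s\le2Q$. Put $\mathcal K_0=\{0\}$, since $f_1$ is not queried before round $g_0$, and put $\mathcal K_{N+1}=\mathrm{span}\{\hat w_N\}$. Let $\delta_s$ be the norm of the projection of $v_{s-1}$ onto $\mathcal K_s$. Thus $\delta_0=0$.

Fix $0\le s\le N$. Condition on all $U_{s'}$ with $s'\ne s$, and on the history before round $g_s$. This determines $v_{s-1}$ and $\mathcal K_s$. We need two further facts.

*1) The matrix $U_s$ is known on $\mathcal K_s$, and is a uniformly random isometry from $\mathcal K_s^\perp$ onto $(U_s\mathcal K_s)^\perp$.* This is the usual conditioning property of Haar matrices; see, e.g., [25]. Revealing the image or preimage of one vector leaves a uniform isometry between the orthogonal complements. Apply this once for each revealed vector, listing the queries of a round user by user. Each query, and the decision that round $g_s$ is about to begin, depends only on what was revealed earlier and on the other matrices.

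*2) The subspace $\mathcal K_{s+1}$ is determined.* If $g_s=\infty$, the whole history is known; this covers $s=N$. Otherwise, the holders of losses in $O_{s+1}$ are idle strictly between rounds $g_s$ and $g_{s+1}$. In round $g_s$ they see only the earlier history and their own losses. Those losses do not involve $U_s$, because $O_s\cap O_{s+1}=\emptyset$.

By the first fact, $v_s=U_sv_{s-1}$ is the sum of two vectors. One has norm $\delta_s$. The other is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d-2Q$. By the second fact, the projection of the latter onto $\mathcal K_{s+1}$ has mean square at most $2Q/(d-2Q)$. Hence
$$\mathbb E\{\delta_{s+1}\}\le\mathbb E\{\delta_s\}+\sqrt{\frac{2Q}{d-2Q}}\le\mathbb E\{\delta_s\}+\frac1{2(N+1)} .$$

Summing over $s$ gives $\mathbb E\{\delta_{N+1}\}\le1/2$. Since $\hat w_N\in\mathcal K_{N+1}$,
$$F(\hat w)-F^*\ \ge\ \frac\lambda2\|\hat w_N-x_Nv_N\|^2\ \ge\ \frac\lambda2\,x_N^2\,(1-\delta_{N+1}^2)\ \ge\ \frac\lambda2\,x_N^2\,(1-\delta_{N+1}).$$

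Conditionally on $\mathcal A$, the expected relative error is therefore at least $x_N^2/\bigl(2(1+\zeta_0)\bigr)$. Combining this with (C.1) and (C.2) proves the stated bound on average over $U_0,\dots,U_N$. The bound then holds for some fixed choice of these matrices. ∎

## References

[1] V.-D. Nguyen, S. Chatzinotas, B. Ottersten, and T. Q. Duong, "FedFog: Network-aware optimization of federated learning over wireless fog-cloud systems," arXiv:2107.02755, 2021.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] A. Reisizadeh, I. Tziotis, H. Hassani, A. Mokhtari, and R. Pedarsani, "Straggler-resilient federated learning: Leveraging the interplay between statistical accuracy and system heterogeneity," arXiv:2012.14453, 2020.

[4] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

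[5] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860, 2025.

[6] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[7] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[8] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

[9] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," arXiv:2002.10726, 2020.

[10] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526, 2025.

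[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[12] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595, 2015.

[13] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

[14] O. Axelsson and P. S. Vassilevski, "Algebraic multilevel preconditioning methods. I," *Numer. Math.*, vol. 56, 1989.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[16] R. Frostig, R. Ge, S. Kakade, and A. Sidford, "Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization," in *Proc. ICML*, 2015.

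[17] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *Proc. NIPS*, 2015.

[18] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

[19] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

[21] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, vol. 3, 2011.

[22] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[23] H. Luo and L. Chen, "From differential equation solvers to accelerated first-order methods for convex optimization," *Math. Program.*, vol. 195, 2022.

[24] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

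[25] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.
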